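# Nominal Unification with Recursive Let: Tight Bounds on the Number of Unifiers and a Fixed-Parameter Decision Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nominal unification with a recursive let is NP-complete. For problems of size $S$ (permutations not counted) with at most $S$ atoms, the known bound on the number of unifiers has an exponent of order $S^4$. We show that the correct worst-case bound is $2^{\Theta(S^2)}$. More precisely, suppose a problem has $k$ atoms and a total of $b$ bindings in environments with at least two bindings. We give a nondeterministic polynomial-time algorithm that yields a complete set of at most $2^{4bk}$ unifiers, and we exhibit problems that need $2^{b(k-2)/4}$. We also show that solvability can be decided in deterministic time $2^{O(b^2)}$ times a polynomial, for any number of atoms. Under the Exponential Time Hypothesis, this exponent cannot be lowered to $o(b^2/\log b)$. All results concern the language without atom or environment variables.

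**Keywords:** Nominal unification, recursive let, permutation groups, complete sets of unifiers, parameterized complexity

## 1. Introduction

Nominal unification [2] solves equations between expressions with binders modulo $\alpha$-equivalence. Solvable problems have a most general unifier, which can be found in polynomial time [3, 4]. Reasoning about call-by-need languages also requires a recursive let, whose bindings are unordered. With this construct, a permutation may move free atoms of an expression and still fix its $\alpha$-equivalence class. Unifiers therefore contain fixpoint equations $X\doteq\pi\cdot X$, and one unifier no longer suffices.

Schmidt-Schauß, Kutsia, Levy, Villaret and Kutz [1] proved that nominal letrec unification is NP-complete. Their main complexity theorem [1, Theorem 5.2] bounds a run of their algorithm by $O(S^3\log S)$ rule applications. It bounds the number of unifiers by an exponential in $S^4$, up to a logarithmic factor. Here $S$ is the size of the input without its permutations, and the analysis takes the number of atoms to be at most $S$.

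We ask how many unifiers are really needed, and how much search is needed to decide solvability. Besides $S$, we use three parameters:

- $L$ is the full length of the input, including permutations.
- $k$ is the number of different atoms in the input, including those in permutations. We assume $k\ge1$.
- $b$ is the total number of bindings in all occurrences of environments with at least two bindings. Thus $b\le S$.

*Related Work:* The closest work is [1]. We take from it the notion of unifier, the flattening and merging of equations in the style of Martelli and Montanari [5], and the idea of treating the fixpoint equations of a variable as generators of a group. Later work added environment variables to the language [6]. We know of no improvement of the bounds above.

Fixpoint equations also arise in nominal commutative unification, which is finitary when they are allowed in unifiers [7, 8, 9]. First-order commutative unification, with the number of variables as parameter, is studied in [10].

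Counting groups through their Sylow subgroups is a familiar method in group enumeration, see Pyber [11]. We apply it to the choices made by a unification algorithm. The group algorithms of Kantor [12] and of Grohe, Neuen and Schweitzer [13] are used as black boxes. Our lower bounds use a parity construction in the spirit of Cai, Fürer and Immerman [14], and blockwise merge sort as in [15].

*Results:* The algorithm LetrecLift is sound and complete, runs in nondeterministic polynomial time, and has at most $2^{4bk}$ runs (Theorem 5.3). For all even $b\ge2$ and even $k\ge4$, some problem needs $2^{b(k-2)/4}$ unifiers (Theorem 5.2). For $k\le S$, the bound of [1] thus improves to $2^{O(S^2)}$, which is optimal (Corollary 5.4).

Solvability is decidable in time $2^{O(b^2)}L^{O(1)}$ (Theorem 6.2). In particular, it is polynomial for $b=O(\sqrt{\log L})$, although $b=2$ can already force exponentially many unifiers. Under the Exponential Time Hypothesis (ETH), neither $2^{o(b^2/\log b)}L^{O(1)}$ nor $2^{o(S^2/\log S)}L^{O(1)}$ is achievable (Theorem 7.3). For the decision problem, a logarithmic gap in the exponent remains.

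*Structure of the paper.* Sec. 2 explains the ideas, and Sec. 3 provides the facts on expressions and groups. Sec. 4 defines LetrecLift, and Sec. 5 proves the bounds on the number of unifiers. Sec. 6 contains the decision algorithm and Sec. 7 the conditional lower bound. Sec. 8 concludes.

## 2. Some intuitions

Suppose a group $G$ of atom permutations must fix a letrec-expression with $n$ bindings. For each generator of $G$, we must say how it permutes the bindings. With about $k$ generators, independent guesses give $(n!)^k$ cases.

We instead generate $G$ by one Sylow $p$-subgroup for each prime $p$. The guesses for the prime $p$ can then all be taken from one Sylow $p$-subgroup of the symmetric group on the bindings. These subgroups are small, and only $2^{O(nk)}$ cases remain.

This many cases can be necessary. A letrec with two unused binders behaves like an unordered pair. If $m$ disjoint swappings must fix $n$ unordered pairs, then each swapping may either keep or exchange the members of each pair. These are $mn$ independent decisions.

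To decide solvability, most decisions need not be made. We instantiate all unconstrained variables by the same closed expression and test the result. If the test fails, we follow one violated equation downwards until it suggests identifying two variables that are arguments of a letrec. This can happen only $O(b)$ times, and with Sylow subgroups each descent costs $O(b)$ guessed bits.

## 3. Ground expressions and their symmetries

### 3.1. Preliminaries

The expressions of the language $\mathit{LRLX}$ of [1] are
$$e::=a\mid\pi\cdot X\mid\lambda a.e\mid(f\,e_1\ldots e_{ar(f)})\mid(\mathtt{letrec}\ a_1.e_1;\ldots;a_n.e_n\ \mathtt{in}\ e).$$
Here $a$ is an atom, $X$ a variable and $\pi$ a finite permutation of atoms. The expression $\pi\cdot X$ is a *suspension*. The binders of a letrec are distinct, their scope is the whole letrec, and the order of the bindings is irrelevant. Permutations act on all atoms, bound or free. Expressions without variables are *ground*.

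We write $FA(t)$ for the set of free atoms of $t$, and $a\#t$ for $a\notin FA(t)$. The latter notation is also used for sets of atoms. We fix a closed expression $\mathsf I=\lambda a.a$.

The *top symbol* of an expression other than a suspension is the atom itself, $f$, $\lambda$, or $(\mathtt{letrec},n)$. In the last three cases the expression is *compound*. A compound expression is *wide* if it is a letrec with at least two bindings, and *narrow* otherwise.

For compound $e$, let $B(e)$ be the set of its outermost binders, which is empty for a function application. We index the arguments $e_i$ of $e$ as follows. Function arguments have indices $1,2,\ldots$, the body of a $\lambda$ or letrec has index $0$, and the right-hand side of a binding is indexed by its binder. Permutations act on indices, fixing the integers.

If $s,t$ are compound with the same top symbol and $h$ is a permutation with $hB(t)=B(s)$, put
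$$\mathrm{Dec}(s,h,t)=\{s_{h(i)}\doteq h\cdot t_i\mid i\text{ an index of }t\}.$$

In this notation, $\alpha$-equivalence $\sim$ of ground expressions [1, Definition 3.1] reads as follows. An atom is equivalent only to itself. Compound $s,t$ are equivalent iff they have the same top symbol, $B(s)\#t$, and $\mathrm{Dec}(s,h,t)$ holds modulo $\sim$ for some $h$ that maps $B(t)$ onto $B(s)$ and moves only atoms of $B(s)\cup B(t)$.

We use the standard properties of $\sim$. It is a congruence, is invariant under permutations, and preserves free atoms and height. If $\pi,\pi'$ agree on $FA(t)$, then $\pi\cdot t\sim\pi'\cdot t$. We say that $\pi$ *fixes* $t$ if $\pi\cdot t\sim t$.

Given compound $s,t$ with the same top symbol and a permutation $\pi$, choose a permutation $\delta$ of $B(t)\cup\pi^{-1}B(s)$ with $\delta B(t)=\pi^{-1}B(s)$. Put $\pi^*=\pi\delta$. The choice depends only on $\pi$ and the two binder sets. If these sets are equal, we choose $\delta$ so that $\pi^*$ fixes every binder.

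**Lemma 3.1.** Let $s,t$ be ground and compound with the same top symbol. Then $s\sim\pi\cdot t$ iff $\pi^{-1}B(s)\#t$ and $\mathrm{Dec}(s,h,t)$ holds for some $h\in\mathrm{Sym}(B(s))\,\pi^*$. In this case, $h$ agrees with $\pi$ on $FA(t)$.

*Proof.* The freshness condition is necessary because $B(s)\#s$. Assume it holds. Then $\delta$ moves no free atom of $t$, so $\pi\cdot t\sim\pi^*\cdot t$. The expressions $s$ and $\pi^*\cdot t$ have the same binder set, and the definition of $\sim$ gives the claimed equivalence. For $a\in FA(t)$ we have $\pi^*(a)=\pi(a)\notin B(s)$, hence $h(a)=\pi(a)$. ∎

From now on, $A$ is the set of the $k$ input atoms. For $B\subseteq A$, put
$$\Sigma_B=\mathrm{Sym}(A\setminus B)\times\mathrm{Sym}(B).$$
A bar denotes projection to the first factor. For ground compound $t$ with $B=B(t)\subseteq A$, let
$$H(t)=\{h\in\Sigma_B\mid\mathrm{Dec}(t,h,t)\text{ holds}\}.$$
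This is a group, since $t_{hh'(i)}\sim h\cdot t_{h'(i)}\sim hh'\cdot t_i$ for $h,h'\in H(t)$. For $g\in\mathrm{Sym}(A)$, Lemma 3.1 gives
$$g\text{ fixes }t\iff g^{-1}B\#t\ \text{ and }\ g^*\in\overline{H(t)}.\tag{1}$$

### 3.2. Permutation groups

Groups are represented by generators. We use the following known facts.

- **(G1)** Orders, membership, orbits, kernels and preimages can be computed in polynomial time, and a stabilizer chain gives a polynomial-time numbering of the elements [16]. For a subgroup of $\mathrm{Sym}(k)$, a set of at most $k$ generators can be computed in polynomial time [17].
- **(G2)** A finite group is generated by any choice of one Sylow $p$-subgroup for each prime $p$. Epimorphisms map Sylow subgroups onto Sylow subgroups. A $p$-subgroup of $\mathrm{Sym}(n)$ has order at most $p^{n/(p-1)}\le2^n$, so each of its irredundant generating sets has at most $n/(p-1)$ elements.
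- **(G3)** Given a permutation group and a $p$-subgroup, a Sylow $p$-subgroup containing the latter can be found in polynomial time [12].
- **(G4)** For $d\ge2$, let $\widehat\Gamma_d$ be the class of finite groups whose composition factors embed in $\mathrm{Sym}(d)$. It is closed under subgroups, quotients and extensions. Given $G\le\mathrm{Sym}(\Omega)$ in this class and two colourings of $\Omega$, the elements of $G$ carrying one colouring to the other form a coset or the empty set. This set can be computed in time $|\Omega|^{O((\log d)^c)}$, for an absolute constant $c$ [13, Theorem 7.4].

There are fewer than $1.26\,n/\ln n$ primes up to $n$, for $n\ge2$ [18]. Hence
$$\prod_{p\le n}n!\ \le\ 2^{2n^2}.\tag{2}$$

**Lemma 3.2.** Let $M\le H\le\Sigma_B$ and $\overline M\le P\le\overline H$, where $M$ and $P$ are $p$-groups. Then there is a $p$-group $M'$ with $M\le M'\le H$ and $\overline{M'}=P$.

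*Proof.* In the preimage of $P$ in $H$, take a Sylow $p$-subgroup that contains $M$. By (G2), it projects onto $P$. ∎

**Lemma 3.3.** Let $B\subseteq A$, $n=|B|$ and $G\le\mathrm{Sym}(A\setminus B)$. There is a nondeterministic polynomial-time procedure with at most $2^{4nk}$ runs, and only one if $n\le1$, such that:

1. Every run returns a group $K\le\Sigma_B$ with $\overline K=G$.
2. Every $H\le\Sigma_B$ with $G\le\overline H$ contains one of the returned groups.

*Proof.* For each prime $p\le k$, compute a Sylow $p$-subgroup $P_p$ of $G$ and irredundant generators $g_{p,1},\ldots,g_{p,d_p}$ of it. Guess a Sylow $p$-subgroup $Q_p$ of $\mathrm{Sym}(B)$, as a conjugate of a fixed one. For $p>n$ it is trivial and no guess is made. Guess elements $\tau_{p,j}\in Q_p$, and return the group $K$ generated by all products $g_{p,j}\tau_{p,j}$.

Property 1 follows from (G2). For property 2, Lemma 3.2 gives a $p$-subgroup of $H$ that projects onto $P_p$. Its second projection lies in some Sylow $p$-subgroup of $\mathrm{Sym}(B)$. Choose this as $Q_p$. Then the $\tau_{p,j}$ can be chosen with $g_{p,j}\tau_{p,j}\in H$.

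By (2) and (G2), the binary logarithm of the number of runs is at most
$$2n^2+nk\sum_p\frac{\log_2p}{(p-1)^2}.$$
The primes up to $7$ contribute less than $1.62$ to the sum. The others are odd and contribute at most $\frac12\int_9^\infty\frac{\log_2x}{(x-1)^2}\,dx<0.29$. Since $n\le k$, the total is at most $4nk$. ∎

## 4. The unification algorithm

### 4.1. Preparations

A *problem* consists of equations between expressions and of freshness constraints $a\#X$. A *solution* is a ground substitution that satisfies them modulo $\sim$.

Following [1], a *unifier* is a triple $(\sigma,\nabla,\mathit{FIX})$. It consists of a substitution represented with sharing, a set of freshness constraints, and a set of fixpoint equations on variables outside $dom(\sigma)$. Some ground $\rho$ must satisfy $(\nabla\sigma,\mathit{FIX})$, and for every such $\rho$ the composition $\sigma\rho$ must be a solution.

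The unifier *covers* the solutions that agree with one of these $\sigma\rho$, modulo $\sim$, on the variables of the problem. (That $\rho$ satisfies the constraints is left implicit at this point in [1].) A set of unifiers is *complete* if it covers all solutions.

A *link* is an equation between suspensions. It is a *fixpoint link* if both sides have the same variable. A *definition* of $X$ is an equation $\pi\cdot X\doteq e$, where $e$ is an atom or is compound with suspensions as arguments. A *state* $(\Delta,\Gamma,\nabla,\theta)$ consists of definitions $\Delta$, links $\Gamma$, freshness constraints $\nabla$, and a list $\theta$ of assignments. A solution of a state must satisfy all four components, where assignments are read as equations. A constraint $a\#\pi\cdot X$ is stored as $\pi^{-1}(a)\#X$.

The initial state is obtained by flattening. Every occurrence of a subexpression other than a suspension is replaced by a new variable with a definition, so that the input equations become links. There are $O(S)$ variables, links, definitions and argument positions. The wide definitions have $b$ bindings in total. The solutions of this state restrict to exactly the solutions of the input.

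### 4.2. Rules of the algorithm LetrecLift

The first two rules correspond to rules (2) and (MMS) of [1].

**(Var)** Delete a link $\pi\cdot X\doteq\pi'\cdot Y$ with $X\ne Y$. Replace $X$ by $\pi^{-1}\pi'\cdot Y$ in $\Delta$ and $\Gamma$, and append this assignment to $\theta$.

**(Merge)** Given two definitions $\pi\cdot X\doteq e$ and $\pi'\cdot X\doteq e'$, put $\eta=\pi\pi'^{-1}$. Fail if $e$ and $\eta\cdot e'$ have different top symbols. Otherwise delete the first definition. If $e$ is compound, add $\eta^{-1}B(e)\#\pi'\cdot X$, guess $h\in\mathrm{Sym}(B(e))\,\eta^*$, and add the links $\mathrm{Dec}(e,h,e')$.

A state is *reduced* if neither rule applies and the relation "$Y$ occurs in the right-hand side of the definition of $X$" is acyclic. Comparing heights shows that a state with such a cycle has no solution. In a reduced state, all links are fixpoint links and each variable has at most one definition.

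In all states that we construct, a variable assigned by $\theta$ occurs neither in $\Delta,\Gamma$, nor in its own right-hand side, nor in later assignments. A reduced state therefore has a well-defined *candidate* $\nu$. This ground substitution maps every variable with no definition and no assignment to $\mathsf I$, and evaluates the other variables according to $\Delta$ and $\theta$. It is kept in shared form.

**Lemma 4.1.** The candidate $\nu$ of a reduced state satisfies $\Delta$ and $\theta$, and the sets $FA(X\nu)$ can be computed in polynomial time. If $\mu$ solves the state, then $FA(X\nu)\subseteq FA(X\mu)$ for all $X$. In particular, $\nu$ then satisfies $\nabla$.

*Proof.* Use induction along the order of evaluation. We have $FA(\mathsf I)=\emptyset$. The free atoms of a compound expression are obtained from those of its arguments by taking the union and removing the binders, which is a monotone operation. ∎

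LetrecLift applies (Var) and (Merge) as long as possible, and fails if the result is cyclic. On a reduced state it applies one of the following rules, and after (Lift) it starts again.

**(Lift)** If $\Delta\ne\emptyset$, select a definition $\pi\cdot X\doteq e$ such that $X$ occurs in no right-hand side of $\Delta$. Write the links containing $X$ as $\pi\cdot X\doteq g_j\pi\cdot X$, for $j=1,\ldots,r$. Delete them and the definition, and append $X\mapsto\pi^{-1}\cdot e$ to $\theta$.

- If $e$ is an atom, fail unless all $g_j$ fix it.
- Otherwise add $g_j^{-1}B(e)\#\pi\cdot X$ for all $j$. Apply Lemma 3.3 to $B(e)$ and $G=\langle g_1^*,\ldots,g_r^*\rangle$ to obtain $K$. Compute at most $k$ generators of $K$, and add $\mathrm{Dec}(e,h,e)$ for each generator $h$.

**(Output)** If $\Delta=\emptyset$, fail if the candidate violates $\nabla$. Otherwise return $(\theta,\nabla,\Gamma)$, reading $\theta$ as an iterated substitution.

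All selections other than the explicit guesses are made by a fixed deterministic strategy. The *collecting version* explores all runs.

## 5. Soundness, completeness, and the number of unifiers

### 5.1. A lower bound for complete sets of unifiers

The first lemma limits what a single unifier can cover.

**Lemma 5.1.** Suppose one unifier of a problem covers the solutions $\mu_1$ and $\mu_2$. Then the problem has a solution $\mu$ such that every link between its variables that holds under $\mu$ also holds under both $\mu_1$ and $\mu_2$.

*Proof.* Let $(\sigma,\nabla,\mathit{FIX})$ cover $\mu_j$ by means of $\rho_j$, for $j=1,2$. Choose $q\ge1$ larger than the number of bindings of every environment in $\sigma$. With new atoms $c_1,\ldots,c_q$, put
$$X\rho=(\mathtt{letrec}\ c_1.X\rho_1;\ldots;c_q.X\rho_1\ \mathtt{in}\ X\rho_2).$$
By induction, $FA(e\rho)=FA(e\rho_1)\cup FA(e\rho_2)$ for all $e$. So $\rho$ satisfies $\nabla\sigma$. It also satisfies $\mathit{FIX}$, because $\sim$ is a congruence. Thus $\mu=\sigma\rho$ is a solution.

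It suffices to show that $s\rho\sim t\rho$ implies $s\rho_j\sim t\rho_j$, whenever $s,t$ contain no environment with $q$ bindings. We use induction on the size of $s$.

If one of $s,t$ is a suspension, so is the other, because the top symbols of $s\rho$ and $t\rho$ agree. The outer binders of these two expressions bind nothing. The renaming $h$ in the definition of $\sim$ moves only atoms that are fresh for $t\rho$, and hence for its arguments. So the bindings give $s\rho_1\sim t\rho_1$, and the bodies give $s\rho_2\sim t\rho_2$.

The case of atoms is trivial. If $s,t$ are compound, then $B(s)\#t\rho$ and some $\mathrm{Dec}(s,h,t)$ holds under $\rho$. The first condition passes to $\rho_j$ by the formula for free atoms, and the second by induction. ∎

Both of our lower bounds use ordered and unordered pairs. Reserve two atoms $d_1,d_2$, write $\mathsf I$ as $\lambda d_1.d_1$, and define
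$$(s,t)=(\mathtt{letrec}\ d_1.s\ \mathtt{in}\ t),\qquad[s,t]=(\mathtt{letrec}\ d_1.s;\,d_2.t\ \mathtt{in}\ \mathsf I).$$
Our problems will contain the constraints $d_1\#X$ and $d_2\#X$ for every variable $X$, and their permutations will not move $d_1,d_2$. Under these conditions, ordered pairs are equivalent iff they are equivalent componentwise. Unordered pairs are equivalent iff their components are equivalent in one of the two orders. Tuples are nested ordered pairs, and the empty tuple is $\mathsf I$.

**Theorem 5.2.** For all $m,n\ge1$ there is a problem with $b=2n$, $k=2m+2$ and size $O(m+n)$ for which every complete set contains at least $2^{mn}=2^{b(k-2)/4}$ unifiers. The problem has no function symbols, and its only nontrivial permutations are single swappings.

*Proof.* Let $s_i=(a_i\ a_i')$, for $i=1,\ldots,m$, be disjoint swappings. The equations are
$$Z\doteq([X_1,Y_1],\ldots,[X_n,Y_n]),\qquad Z\doteq s_i\cdot Z\quad(i=1,\ldots,m).$$
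For all $i,j$, every solution satisfies at least one of the links
$$s_i\cdot X_j\doteq X_j,\qquad s_i\cdot X_j\doteq Y_j.\tag{3}$$

For each $J\subseteq\{1,\ldots,m\}$ we construct ground expressions $x_J\not\sim y_J$ such that $s_i$ exchanges them if $i\in J$, and fixes both otherwise. Start with $x=\mathsf I$ and $y=(\mathsf I,\mathsf I)$. For each $i\in J$ in turn, replace $x,y$ by
$$[(a_i,x),(a_i',y)],\qquad[(a_i,y),(a_i',x)].$$
These are again inequivalent. They are exchanged by $s_i$ and by every swapping treated earlier, and fixed by the others.

Each sequence $J_1,\ldots,J_n$ gives a solution with $X_j\mapsto x_{J_j}$ and $Y_j\mapsto y_{J_j}$. Two different sequences disagree on whether $i\in J_j$, for some $i,j$. Then neither link in (3) holds under both solutions. By Lemma 5.1, no unifier covers both. There are $2^{mn}$ sequences. ∎

### 5.2. Properties of LetrecLift

We use an elementary fact about finite trees: if the product of the branching degrees along every branch is at most $N$, then there are at most $N$ leaves.

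**Theorem 5.3.** LetrecLift is sound and complete. Every run takes polynomial time, makes $O(S)$ rule applications, creates $O(Sk)$ links, and guesses $O(bk)$ bits. The collecting version returns at most $2^{4bk}$ unifiers, each of polynomial size, in time $2^{4bk}L^{O(1)}$ and polynomial working space.

*Proof.* We first show that the solution set of a state is the union of the solution sets of its successors. This is clear for (Var). In (Merge), given the second definition, the first is equivalent to $e\doteq\eta\cdot e'$, and Lemma 3.1 applies.

In (Lift), the deleted definition is retained in $\theta$. The deleted links say that all $g_j$ fix $e\mu$, where $\mu$ is the substitution under consideration. For an atom this is tested directly. For compound $e$, it is equivalent by (1) to the added freshness constraints together with $G\le\overline{H(e\mu)}$. The added links say that $K\le H(e\mu)$. By Lemma 3.3, this holds for some returned $K$ iff $G\le\overline{H(e\mu)}$.

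Now consider (Output). The variables of $\Gamma$ are unassigned, so the candidate maps them to $\mathsf I$ and satisfies $\Gamma$. By Lemma 4.1, the rule fails exactly on unsolvable states. Otherwise, the solutions of the state are, modulo $\sim$, exactly the substitutions $\theta\rho$ where $\rho$ satisfies $(\nabla\theta,\Gamma)$. So the output is a unifier that covers all of them.

Each application of (Var) or (Lift) removes a variable from $\Delta,\Gamma$, and (Merge) removes a definition. No rule creates variables or definitions. Hence every run stops after $O(S)$ steps, and soundness and completeness follow.

Links are created only when a definition is deleted, at most $k$ for each of its arguments. This gives $O(Sk)$ links. All permutations lie in $\mathrm{Sym}(A)$ and are stored as tables. So states have polynomial size, and each step takes polynomial time.

Branching occurs only when a wide definition is deleted. If it has $n$ bindings, there are at most $2^{4nk}$ alternatives, by Lemma 3.3 for (Lift) and by $n!\le2^{nk}$ for (Merge). Along any run these numbers $n$ sum to at most $b$. Thus a run guesses $O(bk)$ bits, and there are at most $2^{4bk}$ runs. Depth-first exploration gives the time and space bounds. ∎

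**Corollary 5.4.** Among problems of size at most $S$ with at most $S$ atoms, the worst-case cardinality of a smallest complete set of unifiers is $2^{\Theta(S^2)}$. The same holds if the size also counts the swappings in permutations.

*Proof.* Use Theorem 5.3 with $b,k\le S$, and Theorem 5.2 with $m=n=\Theta(S)$. ∎

## 6. A fixed-parameter decision algorithm: LetrecDecide

### 6.1. Testing the candidate

The values of a candidate may be exponentially large as trees. We compare them on their shared representation.

**Lemma 6.1.** Let $\nu$ be the candidate of a reduced state whose wide definitions have at most $b$ bindings in total. Whether a given link holds under $\nu$ can be decided in time $2^{O(b^2)}$ times a polynomial in the length of the state and the link.

*Proof.* For ground $s,t$, let $\mathrm{Iso}(s,t)$ consist of the restrictions to $FA(t)$ of the permutations $\pi$ with $s\sim\pi\cdot t$. This set is empty or a coset of the group $\mathrm{Aut}(t)=\mathrm{Iso}(t,t)$. Put $d=\max(b,2)$. We first prove two claims about every subexpression $t$ of a value of $\nu$.

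*Claim 1: The orbits of $\mathrm{Aut}(t)$ have at most $2^b$ elements.*

The *type* of a position is the sequence of argument indices leading to it, with all binder indices replaced by one common symbol. Let $F_w(t)$ be the set of atoms that occur free in $t$ at a position of type $w$. An $\alpha$-equivalence preserves types of positions, so $F_w(t)$ is invariant under $\mathrm{Aut}(t)$. These sets cover $FA(t)$.

The paths to positions of type $w$ branch only at wide letrecs. By acyclicity, the wide letrecs on one path come from different definitions. The product of their numbers of bindings is therefore at most $2^b$. Hence $|F_w(t)|\le2^b$.

*Claim 2: $\mathrm{Aut}(t)\in\widehat\Gamma_d$.*

This is trivial for atoms. For compound $t$, consider the group of permutations $h$ of $B(t)\cup FA(t)$ that preserve $B(t)$ and satisfy $\mathrm{Dec}(t,h,t)$. It maps onto $\mathrm{Aut}(t)$ by Lemma 3.1. It acts on $B(t)$, which has at most $d$ elements, and the kernel of this action embeds in $\prod_i\mathrm{Aut}(t_i)$. The claim follows by induction and (G4).

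*The computation.* For this proof, express the value $\mathsf I$ by two additional narrow definitions for each undefined, unassigned variable. We compute $\mathrm{Iso}(X\nu,Y\nu)$ bottom-up for all pairs of defined variables. Assigned variables and suspensions are handled in the same way, composing with known permutations where necessary. Atoms and different top symbols are immediate.

So let $s=X\nu$ and $t=Y\nu$ be compound with the same top symbol. All sets $\mathrm{Iso}(s_j,t_i)$ are already known. Let $\Omega_t$ be the disjoint union of $B(t)$ and all the sets $FA(t_i)$. Let $R_t$ relate those elements of $\Omega_t$ that are copies of the same atom. Define $\Omega_s$ and $R_s$ likewise.

For each of the at most $d!$ bijections $\tau:B(t)\to B(s)$, form
$$C_\tau=\{\tau\}\times\prod_i\mathrm{Iso}(s_{\tau(i)},t_i).$$
If nonempty, this is a set of bijections $\Omega_t\to\Omega_s$ and a coset of $D=\prod_i\mathrm{Aut}(t_i)$. An element of $C_\tau$ carries $R_t$ onto $R_s$ iff its components are restrictions of a single permutation $h$. The permutations arising in this way are exactly those that extend $\tau$ and satisfy $\mathrm{Dec}(s,h,t)$. By Lemma 3.1, their restrictions to $FA(t)$, over all $\tau$, make up $\mathrm{Iso}(s,t)$.

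To find these elements, identify $\Omega_s$ with $\Omega_t$ by a representative of $C_\tau$. View $R_s$ and $R_t$ as colourings of $\Omega_t^2$. By Claim 1, the orbits of $D$ on $\Omega_t^2$ have at most $4^b$ elements.

Process these orbits one at a time, as in [13, Sec. 2.2.4]. Restrict the current coset to the orbit, apply (G4), and take the preimage by (G1). Claim 2 justifies the use of (G4), and each call takes time $(4^b)^{O((\log d)^c)}\le2^{O(b^2)}$.

Finally, the union of the resulting cosets $\varphi_jG_j$ is the coset $\mathrm{Iso}(s,t)$. Its group is generated by the $G_j$ and the elements $\varphi_1^{-1}\varphi_j$. We reduce the number of generators by (G1). Testing a link is then a membership test. ∎

### 6.2. Rules and properties of LetrecDecide

The algorithm starts from the flattened input. We name a definition by its right-hand side $e$. It keeps its identity and its binders when (Var) changes its arguments.

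For every wide definition $e$ and every prime $p\le k$, the algorithm first guesses a Sylow $p$-subgroup $Q_{e,p}$ of $\mathrm{Sym}(B(e))$. It also maintains a $p$-group $M_{e,p}\le\Sigma_{B(e)}$, which is initially trivial. It then works in phases.

1. Apply (Var) and (Merge) exhaustively, and reject on failure or on a cycle. Let $\nu$ be the candidate. Reject if $\nu$ violates $\nabla$. Otherwise accept if it satisfies $\Gamma$. If it does not, select a link $\ell\in\Gamma$ that is false under $\nu$.

2. The variable $X$ of the fixpoint link $\ell$ has a definition $\pi\cdot X\doteq e$, since every permutation fixes $\mathsf I$. Write $\ell$ as $\pi\cdot X\doteq g\pi\cdot X$. Reject if $e$ is an atom. If $e$ is narrow, put $h=g^*$. If $e$ is wide, proceed as follows.
   - Let $G$ be generated by $g^*$ and the groups $\overline{M_{e,p}}$ for all $p$. For each $p$, compute a Sylow $p$-subgroup $P_p$ of $G$ that contains $\overline{M_{e,p}}$.
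   - Select a prime $p$ and a generator $g'$ of $P_p$ that does not fix $e\nu$. Reject if there is none.
   - Guess $\tau\in Q_{e,p}$ and put $h=g'\tau$. Replace $M_{e,p}$ by $\langle M_{e,p},h\rangle$, and reject if this is not a $p$-group.

3. If $\mathrm{Dec}(e,h,e)$ contains a link between different variables, add one such link to $\Gamma$ and begin a new phase at step 1. Otherwise, let $\ell$ be a link of $\mathrm{Dec}(e,h,e)$ that is false under $\nu$, and go to step 2. Reject if there is none.

Again, all selections are deterministic.

**Theorem 6.2.** Solvability of nominal letrec unification problems can be decided in deterministic time $2^{O(b^2)}L^{O(1)}$.

*Proof.* We explore all runs of LetrecDecide.

*Number of phases.* If $e$ is narrow, then $h$ fixes all its indices, so $\mathrm{Dec}(e,h,e)$ contains only fixpoint links. A link added in step 3 therefore joins two different variables that occur as arguments of a wide definition. The next application of (Var) identifies them.

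Initially, at most $3b/2$ different variables occur as arguments of wide definitions, and no step increases this number. So there are at most $3b/2+1$ phases. Within a phase, step 3 always descends to an argument. By acyclicity, step 2 visits each definition at most once in that phase.

*Running time.* By (2), the initial guesses have at most $2^{2b^2}$ outcomes. Along a run, the branching degrees of (Merge) have product at most $b!$. A visit to a wide definition with $n$ bindings has at most $2^n$ alternatives by (G2), so the guesses in step 2 contribute at most $2^b$ per phase. Hence there are $2^{O(b^2)}$ runs. Each consists of polynomially many polynomial-time operations and applications of Lemma 6.1.

*Soundness.* No step enlarges the solution set of the state. On acceptance, $\nu$ solves the current state, and hence the input.

*Completeness.* Let $\mu$ solve the initial state. For the moment, allow $\tau$ to range over all of $\mathrm{Sym}(B(e))$. We construct a run that never rejects and maintains three invariants:

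- $\mu$ solves the current state;
- $\ell$ holds under $\mu$;
- $M_{e,p}\le H(e\mu)$ for all remaining wide definitions $e$ and all $p$.

The rule (Var) does not change $H(e\mu)$, because it preserves the arguments of $e\mu$ modulo $\sim$. In (Merge), Lemma 3.1 provides a guess that retains $\mu$. Step 1 then does not reject, by Lemma 4.1.

In step 2, $g$ fixes $e\mu$ but not $e\nu$, so $e$ is not an atom. By (1), the atoms of $g^{-1}B(e)$ are fresh for $e\mu$. By Lemma 4.1, they are also fresh for $e\nu$. Thus (1) gives
$$g^*\in\overline{H(e\mu)}\setminus\overline{H(e\nu)}.$$

If $e$ is wide, it follows that $G$ is contained in $\overline{H(e\mu)}$ but not in $\overline{H(e\nu)}$. The groups $P_p$ generate $G$, so $g'$ exists. Lemma 3.2 gives a $p$-group $M'$ with $M_{e,p}\le M'\le H(e\mu)$ and $\overline{M'}=P_p$. Choose $\tau$ such that $h=g'\tau\in M'$. The enlarged group $M_{e,p}$ is then a $p$-subgroup of $H(e\mu)$.

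In both the narrow and the wide case, $h\in H(e\mu)\setminus H(e\nu)$. So all links of $\mathrm{Dec}(e,h,e)$ hold under $\mu$, and at least one fails under $\nu$. Step 3 does not reject, and it preserves the invariants. The bound on the length of runs still applies, so this run accepts.

It remains to restore the restriction on $\tau$. In the run just constructed, all elements $\tau$ used for a pair $(e,p)$ lie in the second projection of the last value of $M_{e,p}$. This projection is a $p$-group. Choose $Q_{e,p}$ to contain it. The groups $Q_{e,p}$ affect nothing except the ranges of the guesses, so with these initial choices the run is an accepting run of LetrecDecide. ∎

## 7. Hardness under the Exponential Time Hypothesis

By the sparsification lemma, ETH implies that 3-SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ [19]. We translate such a formula into a unification problem of size $O(\sqrt{N\log N})$. The formula is stored in long permutations, which count towards $L$ but not towards $S$ or $b$.

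### 7.1. Circuits on bit vectors

A *vector circuit* of width $m$ is an acyclic circuit whose wires carry vectors in $\mathbb F_2^m$. Each wire is an input, a constant, a *sum* $x+y$ of earlier wires, or a *move* of an earlier wire $x$. A move is given by a partial injection $\phi$ of $\{1,\ldots,m\}$. Its result has the entry $x_i$ at position $\phi(i)$, and zeros elsewhere.

The circuit also has *tests*. A test is a pair of wires $x,y$, and it requires $x_iy_i=0$ for all $i$. The circuit is *satisfiable* if some input values pass all tests.

**Lemma 7.1.** Let $n\ge2$. From a 3-CNF formula with at most $mn$ clauses, one can construct in polynomial time an equisatisfiable vector circuit of width $m$ with $5n$ inputs and $O(n\log n)$ wires and tests.

*Proof.* By repeating clauses and literals, arrange the formula in $n$ blocks of $m$ clauses, each with exactly three literals. For each block, take inputs $x^1,x^2,x^3,y^1,y^2$. The entry $x^j_i$ stands for the value of the variable in the $j$-th literal of the $i$-th clause.

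Adding a suitable constant to $x^j$ gives a vector $f^j$ that marks the false literals. Put $y^3=\mathbf1+y^1+y^2$, and test $y^j$ against $f^j$ for $j=1,2,3$. In every position, an odd number of the $y^j$ have entry $1$. So these tests can be passed iff each clause has a true literal.

We must also force all occurrences of a variable to have the same value. Let $z$ be the concatenation of all $3n$ vectors $x^j$. Permute its positions by a permutation whose cycles are the sets of occurrences of the variables, and call the result $z'$. Test $z$ against $\mathbf1+z'$, vector by vector. This says that $z\le z'$ entrywise. The two strings have equally many ones, so it says that $z=z'$, as required.

To compute $z'$, run merge sort on the target positions of the bits, which are known in advance. First sort each vector by one move. Then merge sorted sequences of vectors in pairs, for $O(\log n)$ rounds. An output vector of a merge takes at most $m$ consecutive bits from each of two sequences. These bits lie in at most four vectors, so the output is a sum of at most four moves. Each round needs $O(n)$ wires. ∎

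### 7.2. Encoding circuits by fixpoint equations

**Lemma 7.2.** Consider a vector circuit of width $m$ with $r\ge2$ inputs and $q$ wires and tests. One can construct in polynomial time a unification problem of size $S=O(m+q+r\log r)$ that is solvable iff the circuit is satisfiable. The problem has at most $S$ atoms, no function symbols, and at most two bindings per environment.

*Proof.* We use the pairs and conventions of Sec. 5.1. Each wire $x$ gets a variable $W_x$. The equations will force $W_x$ to be fixed by a permutation that encodes the value of the wire.

*Codes.* Take a swapping $s_j=(a_j\ a_j')$ for each input $j$, and take *cells* $0,\ldots,m$ of six atoms each. All these atoms are distinct. Numbering the atoms of cell $i$ by $1,\ldots,6$, put
$$u_i=(1\,2)(3\,4),\qquad v_i=(1\,2)(5\,6),\qquad w_i=(3\,4)(5\,6).$$
Then $v_iw_i=u_i$. Together with the $s_j$, these permutations generate an abelian group $E$ of exponent $2$. A *code* of a vector $x$ is a permutation
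$$s\,u_0\prod_{i=1}^mu_i^{x_i},\qquad s\in\langle s_1,\ldots,s_r\rangle.$$

Consider a sum with operands $x,y$, or a move with operand $x=y$. There are permutations $\alpha,\beta$ of the cell atoms with the following property.

> (C) If $g,h$ are codes of $x,y$, then $g'=\alpha g\alpha^{-1}$ and $h'=\beta h\beta^{-1}$ lie in $E$. They act on cell $0$ as $v_0$ and $w_0$ respectively, and $g'h'$ is a code of the result.

For a sum, let $\alpha=(3\,5)(4\,6)$ and $\beta=(1\,5)(2\,6)$, both acting in cell $0$. For a move $\phi$, apply these same permutations in cell $0$ and in every cell in the domain of $\phi$. Follow both by the same rearrangement of the cells $1,\ldots,m$, chosen to extend $\phi$. A cell $i$ in the domain contributes $u_{\phi(i)}^{x_i}$ to $g'h'$. For the other cells $i\ge1$, the two factors cancel.

For tests, let $\gamma$ act as $(4\,5)$ in each of the cells $1,\ldots,m$. The permutations $(1\,2)(3\,4)$ and $(1\,2)(3\,5)$ do not commute. Hence:

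> (T) If $g,h$ are codes of $x,y$, then $g$ commutes with $\gamma h\gamma^{-1}$ iff $x_iy_i=0$ for all $i$.

*Passing to a stabilizer.* For distinct atoms $a,a'$, put
$$D_{a,a'}(t)=[(a,t),(a',Y)],$$
where $Y$ is a new variable at each use. For ground $t$, this expression has two properties.

> (D1) If $g$ fixes an instance of $D_{a,a'}(t)$ and $g(a)=a$, then $g$ fixes $t$.
>
> (D2) If a group $K$ preserves $\{a,a'\}$ and its stabilizer $K_a$ fixes $t$, then $K$ fixes some instance of $D_{a,a'}(t)$.

Property (D1) holds because $(a,g\cdot t)$ cannot be equivalent to the second component. For (D2), take $Y=t$ if $K=K_a$. Otherwise take $Y=g\cdot t$ with $g\in K\setminus K_a$, so that the two components form a $K$-orbit modulo $\sim$.

*The equations.* Let $T$ be a variable, equated with the tuple of all atoms other than $d_1,d_2$.

- For a constant wire $x$, add $W_x\doteq g\cdot W_x$, where $g$ is a code of its value.
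- For a sum or move with operands $x,y$ and result $z$, add $V\doteq D_{a,a'}(W_z)$. Here $V$ is new, and $a,a'$ are atoms $5,6$ of cell $0$. This gate *contributes* $\alpha^{-1}\cdot V$ to $x$ and $\beta^{-1}\cdot V$ to $y$.
- For a test of $x,y$, add $V\doteq[[T,Y],Y']$ with new variables $V,Y,Y'$. The test contributes $V$ to $x$ and $\gamma^{-1}\cdot V$ to $y$.
- For each wire $x$, equate $W_x$ with the tuple of all contributions to $x$.

For the inputs, take a balanced binary tree of intervals of $\{1,\ldots,r\}$, with a variable $Z_J$ at each node $J$. At the leaf $\{j\}$, this is the variable of the $j$-th input wire. At a node $J$ with children $J_1,J_2$, add
$$Z_J\doteq\bigl(D_{J_2}(Z_{J_1}),\,D_{J_1}(Z_{J_2})\bigr),$$
where $D_{J'}$ nests $D_{a_j,a_j'}$ for all $j\in J'$. Finally, let $U_m$ be the variable at the root, and add
$$U_{i-1}\doteq[U_i,\,u_i\cdot U_i]\quad(1\le i\le m),\qquad U_0\doteq s_ju_0\cdot U_0\quad(1\le j\le r).$$

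The equations for the tree have size $O(r\log r)$, and the others have size $O(m+q+r)$. Every atom occurs outside the permutations, so $k\le S$.

*A solution yields satisfying inputs.* We identify variables with their values. If $g$ fixes $[U_i,u_i\cdot U_i]$, then $g$ or $u_ig$ fixes $U_i$. Hence for each $j$ there is a vector $x^j$ such that
$$g_j=s_ju_0\prod_{i=1}^mu_i^{x^j_i}\tag{4}$$
fixes $U_m$. We have $g_j(a_l)=a_l$ for $l\ne j$. Applying (D1) along the path to the leaf $\{j\}$ shows that $g_j$ fixes the variable of the $j$-th input wire.

Evaluate the circuit on $x^1,\ldots,x^r$. By induction, each $W_x$ is fixed by a code of the value of $x$. Indeed, at a sum or move, the permutations $g',h'$ of (C) both fix $V$. Their product fixes atom $5$ of cell $0$, so it fixes $W_z$ by (D1).

At a test, the group $K=\langle g,\gamma h\gamma^{-1}\rangle$ fixes $[[T,Y],Y']$. A subgroup of index at most $2$ fixes $[T,Y]$, and a subgroup of index at most $4$ fixes $T$. Only the identity of $K$ fixes $T$. Thus $|K|\le4$, so $K$ is abelian. By (T), the test is passed.

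*Satisfying inputs yield a solution.* Give the inputs the codes (4), and the constants the codes used in their equations. Propagate the codes through the circuit by (C). In reverse topological order, we choose values such that each $W_x$ is fixed by the code of $x$.

At a test, $g$ and $h'=\gamma h\gamma^{-1}$ are commuting involutions by (T). With $Y=g\cdot T$ and $Y'=h'\cdot[T,g\cdot T]$, both of them fix $V$.

At a sum or move, the group $\langle g',h'\rangle$ preserves the set of atoms $5,6$ of cell $0$. The stabilizer of atom $5$ is $\{1,g'h'\}$, and it fixes $W_z$. So (D2) gives a value of $V$ that is fixed by $g'$ and $h'$. In both cases, every contribution to a wire is fixed by the code of that wire.

For a set $J$ of inputs, let $K_J=\langle g_j\mid j\in J\rangle\le E$. For $j\in J$, the stabilizer of $a_j$ in $K_J$ is $K_{J\setminus\{j\}}$. Using (D2) repeatedly from the leaves upwards, we obtain values such that $K_J$ fixes $Z_J$ at every node. In particular, all $g_j$ fix $U_m$.

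Define the remaining $U_i$ by their equations. Since $E$ is abelian, every element of $E$ that fixes $U_i$ also fixes $U_{i-1}$. Moreover, $u_i$ fixes $U_{i-1}$. So $U_0$ is fixed by all $g_j$ and by $u_1,\ldots,u_m$, and hence by all $s_ju_0$. The atoms $d_1,d_2$ are fresh for all chosen values, so we have a solution. ∎

**Theorem 7.3.** Assume ETH. Then solvability of nominal letrec unification problems cannot be decided in time $2^{o(S^2/\log S)}L^{O(1)}$, nor in time $2^{o(b^2/\log b)}L^{O(1)}$. This holds even for problems with at most $S$ atoms, no function symbols, and at most two bindings per environment.

*Proof.* Given a 3-CNF formula with a sufficiently large number $N$ of clauses, put $m=\lceil\sqrt{N\log N}\rceil$ and $n=\lceil N/m\rceil$. Lemmas 7.1 and 7.2 give an equivalent problem with $L=N^{O(1)}$ and
$$b\le S=O(m+n\log n)=O(\sqrt{N\log N}).$$
Either running time would decide the formula in time $2^{o(N)}$. ∎

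## 8. Conclusion and future research

A nominal letrec unification problem has a complete set of at most $2^{4bk}$ unifiers, and this bound is optimal up to the constant in the exponent. In the setting of [1], the worst case is $2^{\Theta(S^2)}$. Solvability is fixed-parameter tractable in $b$ alone, with an exponent that is optimal under ETH up to a factor of $\log b$.

It remains open whether this factor can be removed, and what the best constant is in the exponent of the number of unifiers. The reduction of Sec. 7 uses long permutations, so it does not settle the complexity of the decision problem as a function of $L$ alone.
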